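# GLOBAL GUARANTEES FOR CONVEX PROBABILITY MAXIMIZATION FROM A NEARLY LINEAR NUMBER OF SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize, over a convex body in $\mathbb R^n$, the probability that a random inequality system holds. The system is jointly convex in the decision and the random vector. The distribution is known only through samples and is $(-1)$-concave, as are all log-concave laws and all Student laws with at least one degree of freedom. Decisions of reliability at least $1/2$ are assumed to fill at least a fraction $\kappa^{-n}$ of the body. Our algorithm draws $n/(\alpha\varepsilon^3)$ samples, up to factors logarithmic in $\kappa$ and the other parameters. With high probability, it returns a decision whose failure probability is at most $1+\varepsilon$ times the larger of $\alpha$ and the global minimum. It runs in polynomial time, given projections onto the feasible set of a single scenario. No smoothness is needed, and the sample size depends neither on the number of inequalities nor on the dimension of the random vector. The result extends to chance-constrained problems. For small $\alpha$ and $\varepsilon$, we show that every method needs of order $n/(\alpha\varepsilon^2)$ samples.

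*Key words and phrases.* Probability maximization, chance constraints, sample complexity, convex measures.

## 1. Introduction

A mapping $G\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ and a random vector $\xi\in\mathbb R^m$ assign to each decision $x$ a *reliability* and a *risk*,

$$\varphi(x):=\mathbb P\big(G(x,\xi)\le0\big),\qquad R(x):=1-\varphi(x).\tag{1}$$

We ask how many observations of $\xi$, and how much computation, it takes to find a nearly most reliable decision in a set $X\subset\mathbb R^n$.

Our starting point is the work of van Ackooij, Chiu, de Oliveira and Pérez-Aros [23]. They seek conditions under which $\nabla\varphi$ is Lipschitz continuous, because the analysis of many algorithms rests on that property. Their conditions combine a smooth density, growth bounds and a rank-2 constraint qualification. They also propose a method, MAJU, which uses exact values and gradients of $\varphi$ and whose cluster points are stationary. This leaves open the cost of reaching a prescribed accuracy. The Lipschitz constant is usually unknown and may be infinite, and each evaluation of $\varphi$ is itself an integration problem.

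The natural setting for a global guarantee is that of Prékopa and Borell [20, 3], where the system is jointly convex in $(x,\xi)$ and the distribution has a generalized concavity property. Even there, the methods we know of give up optimality, tractability or economy of samples.

- The scenario approach [4] solves one convex program with about $n/\alpha$ samples and attains risk $\alpha$. It gives no guarantee of near-optimality. For the system $\xi\le x$ with independent continuous components and positive linear costs, it gives every row the same expected risk, whatever the costs. Safe convex approximations [18] are also conservative.
- Sample average approximation and sampling-and-discarding [16, 5] give near-optimality from a number of samples nearly linear in $n$. They require solving a combinatorial problem that is NP-hard in general [17].
- Smoothing and stochastic approximation methods [19, 11] compute stationary points of approximating problems.
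- Random-walk methods [12, 1] give global guarantees in polynomial time from approximate function values, at the price of higher powers of $n$. For general convex functions, noisy values alone force a quadratic dependence on $n$ [21].

We show that the three goals can be met together. For fixed relative accuracy, and up to logarithms, the sample size of the scenario approach suffices to reach the global optimum in polynomial time. A lower bound shows that this dependence on $n$ and on the risk level cannot be improved. Our upper and lower bounds differ by one power of the accuracy $\varepsilon$.

The role of the Lipschitz gradient is taken by a one-sided estimate. Move from any decision towards a decision $y$. Some scenarios become feasible, others become infeasible, and the derivative of $\varphi$ is the difference of the two rates. We prove that the second rate *alone* is at most $R(y)/\varphi(y)$. A scenario that narrowly fails at a suboptimal decision therefore yields a cut which, on average, does not penalize good decisions. This remains true when the cut is bent slightly, and the bend forces progress.

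Two ingredients of the algorithm are borrowed. Querying the mean of a log-concave density comes from random-walk cutting planes [2] and continuous exponential weights [8]. The bent cut is the leaky hinge loss used to learn halfspaces under label noise [7, 6].

Section 2 recalls generalized concavity, and Section 3 states the results. The one-sided estimate is proved in Section 4. Section 5 presents and analyzes the algorithm, and Section 6 proves the lower bound.

**Notation and Terminology.** For a positive definite matrix $S$, set $\|v\|_S:=\langle v,S^{-1}v\rangle^{1/2}$. We write $u_+:=\max\{u,0\}$. A convex body is a compact convex set with nonempty interior. We put

$$K:=\{(x,z):G(x,z)\le0\},\qquad K_z:=\{x:(x,z)\in K\},\qquad R^*:=\inf_XR.$$

A scenario $z$ is a *failure at* $x$ if $x\notin K_z$. Running times count operations on real numbers and oracle calls.

## 2. Background: generalized concavity

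**Definition 1** ($(-1)$-concavity). *The law $P$ of $\xi$ is $(-1)$-concave if*

$$\frac1{P(C)}\le\frac{1-\theta}{P(A)}+\frac{\theta}{P(B)}$$

*for all $\theta\in(0,1)$ and all Borel sets with $P(A),P(B)>0$ and $(1-\theta)A+\theta B\subset C$.*

Since $1/(1-u)\ge1+u$ for $u<1$, the definition implies

$$P(C)\ge P(A)+\theta\,P(A)\Big(1-\frac{P(A)}{P(B)}\Big).\tag{2}$$

This inequality also holds when $P(A)=0$.

**Remark 1** (Examples). Every log-concave law is $(-1)$-concave, including singular Gaussian laws and uniform laws on convex bodies. By Borell's characterization [3], so is every multivariate Student law with at least one degree of freedom.

**Remark 2** (Convexity). If $K$ is closed and convex and $P$ is $(-1)$-concave, then $\varphi$ is upper semicontinuous and $1/\varphi$ is convex. The function $\varphi$ may still be nonsmooth, or even discontinuous.

## 3. New guarantees for probability maximization

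Our first assumption concerns the problem, and the second how it is accessed.

**Assumption 1.** *The data satisfy:*

*i) $K$ is closed and convex;*

*ii) the law of $\xi$ is $(-1)$-concave;*

*iii) $X$ is a convex body, and $X_{1/2}:=\{x\in X:\varphi(x)\ge1/2\}$ has volume at least $\kappa^{-n}\operatorname{vol}X$, for a known $\kappa\ge1$.*

Item i) covers $G(x,z)=Qz-h(x)$ with any matrix $Q$ and concave $h$. It does not cover products of decisions and random coefficients. Item iii) holds with $\kappa=\operatorname{diam}(X)/r$ if $\varphi\ge1/2$ on some ball of radius $r$ in $X$. The location of that ball need not be known.

**Assumption 2.** *We are able to:*

*i) draw independent samples of $\xi$;*

*ii) test whether $x\in K_z$, and compute the projection of $x$ onto $K_z$ in a given norm $\|\cdot\|_S$, or learn that $K_z$ is empty;*

*iii) test membership in $X$. A ball of radius $r_0$ in $X$ and a bound $d_0\ge\operatorname{diam}X$ are given.*

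For linear systems, the projection in ii) is a convex quadratic program. The following theorem is proved in Section 5.2.

**Theorem 3.1** (Main result). *Under Assumptions 1 and 2, let $\alpha\in(0,1/2]$ and $\varepsilon,\beta\in(0,1)$, and set*

$$H:=n\log\frac{8\kappa}{\alpha\varepsilon}.$$

*With probability at least $1-\beta$, Algorithm 1 returns $\hat x\in X$ such that*

$$R(\hat x)\le(1+\varepsilon)\max\{R^*,\alpha\}.\tag{3}$$

*For an absolute constant $C$, it draws at most*

$$C\,\frac{H\,\log(H/\varepsilon)\,\log(2/\beta)}{\alpha\,\varepsilon^3}\tag{4}$$

*samples. It computes at most one projection per sample, and its running time is polynomial in $H$, $1/\alpha$, $1/\varepsilon$, $\log(1/\beta)$ and $\log(d_0/r_0)$.*

The theorem carries over to chance-constrained problems.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $f\colon\mathbb R^n\to\mathbb R$ be convex with $0\le f\le1$ on $X$. Suppose that Assumption 2 ii) also holds for the sets $K_z\cap\{f\le\lambda\}$, and that the problem*

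$$v:=\min\{f(x):x\in X,\ \varphi(x)\ge1-\alpha\}$$

*is feasible. Given $\delta\in(0,1)$, one can compute in polynomial time a point $\hat x\in X$ that satisfies, with probability at least $1-\beta$,*

$$\varphi(\hat x)\ge1-(1+\varepsilon)\alpha\quad\text{and}\quad f(\hat x)\le v+2\delta.$$

*The number of samples is at most $n/(\alpha\varepsilon^3)$ times a polynomial in $\log\big(n\kappa/(\alpha\beta\delta\varepsilon)\big)$.*

*Proof.* Append $f(x)\le\lambda$ to the system, and let $R_\lambda$ be the resulting risk. It equals $R$ where $f\le\lambda$, and $1$ elsewhere. Let $y$ solve the problem and suppose $\lambda\ge\min\{1,v+\delta\}$. By Remark 2, $R_\lambda\le1/2$ on $(1-\delta)y+\delta X_{1/2}$. Thus the new system satisfies Assumption 1 with $\kappa/\delta$, and its minimal risk is at most $\alpha$.

To test a value $\lambda$, run Algorithm 1 with $\kappa/\delta$ and $\varepsilon/3$. Accept $\lambda$ if the empirical value of $R_\lambda$ at the output, on a fresh sample, is at most $(1+2\varepsilon/3)\alpha$. Test $\lambda=1$, and then bisect $[0,1]$ down to length $\delta$. This takes $q=O(\log(2/\delta))$ tests.

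Use confidence parameter $\beta/(2q)$ in each run, and fresh samples of size $O(\log(2q/\beta)/(\alpha\varepsilon^2))$. By Theorem 3.1 and Chernoff's bounds, with probability at least $1-\beta$ every tested $\lambda\ge\min\{1,v+\delta\}$ is accepted and every accepted output has $R_\lambda\le(1+\varepsilon)\alpha<1$. Return the output for the smallest accepted $\lambda$, which is at most $v+2\delta$. □

The factor $1/\alpha$ disappears when the marginals are known, as in [23], and their tails can be sampled. This is the case for Gaussian right-hand sides. The proof is in Section 5.2.

**Corollary 3.3.** *In the setting of Theorem 3.1, suppose that for each $x$ and $j$ we can evaluate $\mathbb P(G_j(x,\xi)>0)$, test this event, and sample $\xi$ conditionally on it. Then (3) can be achieved with probability at least $1-\beta$ in time polynomial in $n$, $p$, $1/\varepsilon$ and $\log\big(\kappa d_0/(\alpha\beta r_0)\big)$.*

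With samples alone, (4) is optimal up to logarithms and a factor $1/\varepsilon$. The proof is in Section 6.

**Theorem 3.4** (Lower bound). *There is an absolute constant $c_0>0$ with the following property. For $n\ge1$, $\alpha\in(0,1/16]$ and $\varepsilon\in(0,1/320]$, there are a system of $2n$ linear inequalities on $X=[0,1]^n$ and a family of log-concave laws satisfying Assumption 1 with $\kappa=1$. Any procedure that uses $N$ samples and achieves (3) with probability at least $3/4$ for each of these laws has*

$$N\ge\frac{c_0\,n}{\alpha\varepsilon^2}.$$

## 4. Technical results and the one-sided estimate

### 4.1. Known results

We use the following facts about log-concave densities.

**Lemma 4.1.** ([15, §5], [10, Theorem 4.1]) *The following statements hold.*

*a) Linear images of log-concave laws are log-concave.*

*b) A real log-concave random variable $Z$ with variance $\sigma^2>0$ has density at most $1/\sigma$, and $\mathbb P(|Z-\mathbb EZ|>t\sigma)\le e^{1-t}$.*

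*c) If the uniform law on a convex body $X$ has mean $\mu$ and covariance $\Sigma$, then $\|x-\mu\|_\Sigma\le n+1$ on $X$.*

**Lemma 4.2.** ([14]) *Let $X$ be as in Assumption 2 iii), and let $L$ be a convex $\Lambda$-Lipschitz function that can be evaluated. One can draw a point of $X$ whose law is within total variation distance $\delta$ of the density proportional to $e^{-L}$ on $X$. This takes time polynomial in $n$, $1/\delta$, $\log(d_0/r_0)$ and $\log(2+\Lambda d_0)$.*

### 4.2. The rate at which scenarios become infeasible

Fix $c\in\mathbb R^n$ and a positive definite matrix $S$. Under Assumption 1 i), the function

$$\mathrm d(x,z):=\inf\{\|x-x'\|_S:x'\in K_z\}\in[0,\infty]$$

is jointly convex and lower semicontinuous. Put

$$D(z):=\mathrm d(c,z),\qquad F(t):=P(D\le t).$$

Thus $z$ is a failure at $c$ exactly when $D(z)>0$, and $F(0)=\varphi(c)$.

If $0<D(z)<\infty$, let $\bar c(z)$ be the projection of $c$ onto $K_z$ and set

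$$a(z):=\frac{S^{-1}\big(c-\bar c(z)\big)}{D(z)}.$$

The optimality condition for the projection gives

$$\langle a(z),Sa(z)\rangle=1,\qquad \mathrm d(x,z)\ge D(z)+\langle a(z),x-c\rangle\quad\text{for all }x.\tag{5}$$

For $y\in\mathbb R^n$, define the *linearized violation*

$$W_y(z):=D(z)+\langle a(z),y-c\rangle,$$

with $W_y(z):=0$ if $D(z)\in\{0,\infty\}$.

**Proposition 4.3.** *Under Assumption 1 i) and ii), let $y$ satisfy $b:=\varphi(y)>0$. Let $w\ge0$ be a bounded Borel function that vanishes outside a compact subset of $(0,\infty)$. Then*

$$\mathbb E\big[w(D)\,W_y\big]\le-\frac1b\int_0^\infty w(t)\,F(t)\big(b-F(t)\big)\,dt,\tag{6}$$

$$\mathbb E\big[w(D)\,(W_y)_+\big]\le\frac{R(y)}b\int_0^\infty w(t)\,dt.\tag{7}$$

*Proof.* Write $W=W_y$. Where $D$ is finite we have $|W-D|\le\|y-c\|_S$. Hence both sides of (6) and (7) are integrals of $w$ against locally finite signed measures on $(0,\infty)$, and it suffices to treat continuous $w$.

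Let $\Psi(u):=\int_u^\infty w$, with $\Psi(\infty)=0$. For $V=W$ and for $V=W_+$,

$$\lim_{\tau\downarrow0}\frac{\mathbb E\big[\Psi(D)-\Psi(D+\tau V)\big]}{\tau}=\mathbb E\big[w(D)V\big].\tag{8}$$

Indeed, for $\tau\le1$ the difference quotient vanishes unless $D\le\max(\operatorname{supp}w)+\|y-c\|_S$. On that event $V$ is bounded, so dominated convergence applies.

For $\theta\in[0,1)$ put

$$x_\theta:=(1-\theta)c+\theta y,\qquad D_\theta(z):=\frac{\mathrm d(x_\theta,z)}{1-\theta},\qquad \tau:=\frac{\theta}{1-\theta}.$$

By (5), and trivially if $D\in\{0,\infty\}$,

$$D_\theta\ge D+\tau W.\tag{9}$$

Let $B:=\{z:y\in K_z\}$, so that $P(B)=b$.

*Proof of (6).* Joint convexity of $\mathrm d$ gives

$$(1-\theta)\{D\le t\}+\theta B\subset\{D_\theta\le t\}.$$

By (9) and (2),

$$P(D\le t)-P(D+\tau W\le t)\le-\theta\,F(t)\Big(1-\frac{F(t)}b\Big).$$

Multiply by $w(t)$ and integrate. The left side becomes $\mathbb E[\Psi(D)-\Psi(D+\tau W)]$. Dividing by $\tau$ and using (8) proves (6).

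*Proof of (7).* To discard the scenarios that become feasible, define

$$\widetilde D_\theta:=\inf_{\theta\le s<1}D_s.$$

This is a Borel function, since $D_s(z)$ is continuous in $s$. Clearly $\widetilde D_\theta\ge\widetilde D_0$. We claim that

$$(1-\theta)\{\widetilde D_0<t\}+\theta B\subset\{\widetilde D_\theta<t\}.\tag{10}$$

Let $\mathrm d(x_s,z_0)<(1-s)t$ and $z_1\in B$. Define $s'\in[\theta,1)$ by $1-s'=(1-\theta)(1-s)$. Then $x_{s'}=(1-\theta)x_s+\theta y$, and so

$$\mathrm d\big(x_{s'},(1-\theta)z_0+\theta z_1\big)\le(1-\theta)\,\mathrm d(x_s,z_0)<(1-s')t.$$

This proves (10).

On $\{W>0\}$, inequality (9) shows that $\widetilde D_0=D$ and $\widetilde D_\theta\ge D+\tau W$. With $u:=P(\widetilde D_0<t)$, we deduce from (10) and (2) that

$$P(D<t\le D+\tau W_+)\le u-P(\widetilde D_\theta<t)\le\theta\,u\Big(\frac ub-1\Big)\le\theta\,\frac{1-b}b.$$

Multiplying by $w(t)$, integrating and using (8) proves (7). □

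Inequality (6) is a tangent inequality for a convex function. Inequality (7) adds that the positive part cannot be large and hidden by cancellation. Its constant does not involve $c$, $S$ or the distance from $c$ to $y$.

We combine the two through the increasing convex function

$$\psi(u):=u+\gamma|u|=(1-\gamma)u+2\gamma u_+,\qquad\gamma\in(0,1).$$

Under the hypotheses of Proposition 4.3,

$$\mathbb E\big[w(D)\,\psi(W_y)\big]\le\frac1{\varphi(y)}\int_0^\infty w(t)\Big[2\gamma R(y)-(1-\gamma)F(t)\big(\varphi(y)-F(t)\big)\Big]dt.\tag{11}$$

## 5. Probability maximization: the near-miss algorithm

The algorithm maintains a log-concave density on $X$. In each round it collects failures at the approximate mean of this density and selects one that fails narrowly. It then moves mass towards the feasible set of that scenario.

Decreasing $\varepsilon$ by a factor of at most two, we assume that $1/\varepsilon$ is an integer. With $H$ as in Theorem 3.1, set

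$$\gamma:=\frac{\varepsilon}{200},\qquad\eta:=\frac{\gamma}{36},\qquad T:=\Big\lceil\frac{4H}{\eta^2}\Big\rceil,\qquad k:=\lceil6\log(24T)\rceil,\qquad M:=\frac{12k}{\varepsilon},$$

$$J:=\lceil\log_2(2/\beta)\rceil,\qquad N_0:=\Big\lceil\frac{384\log(2JT/\beta)}{\alpha\varepsilon^2}\Big\rceil.$$

---

**Algorithm 1** Near-miss algorithm

Perform $J$ independent runs. A run starts from $L\equiv0$ and consists of $T$ rounds of Steps 1–4.

1. Let $\pi$ be the density proportional to $e^{-L}$ on $X$, with mean $\mu$ and covariance $\Sigma$. Compute a *center* $c\in X$ and a positive definite $S$ such that, with probability at least $1-1/(8T)$,
$$\|c-\mu\|_\Sigma\le\eta\quad\text{and}\quad\Sigma\preceq S\preceq2\Sigma.\tag{12}$$
2. Draw $\lceil2M/\alpha\rceil$ new samples. If fewer than $M$ are failures at $c$, end the round.
3. Sort the first $M$ failures by increasing $D$, breaking ties by order of appearance. Let $\zeta$ be the $k$-th. If $D(\zeta)=\infty$, end the round.
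4. Replace $L$ by $L+\ell$, where $\ell(x):=\eta\,\psi\big(\langle a(\zeta),x-c\rangle\big)$.

Finally, draw $N_0$ new samples. Among the centers of all runs, return one with the fewest failures.

---

The function $L$ stays convex, so $\pi$ stays log-concave. Step 1 uses no samples of $\xi$.

### 5.1. Summary of convergence properties

Put

$$\rho_0:=\max\{R^*,\alpha\},\qquad\rho:=\min\{1/2,\,(1+\varepsilon/8)\rho_0\},\qquad A:=\{y\in X:R(y)\le\rho\}.$$

Note that $\rho\ge\rho_0$. We call a center $c$ *good* if $R(c)\le(1+\varepsilon/2)\rho$, and *bad* otherwise.

**Proposition 5.1.** *Under Assumption 1, each run produces a good center with probability at least $1/2$.*

The proof has three parts. The set $A$ is not too small. Each update decreases the total mass of $e^{-L}$. At a bad center, an update does not increase $L$ on $A$ in expectation.

### 5.2. Analysis and proofs of the main results

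**Lemma 5.2.** *Under Assumption 1, $\operatorname{vol}A\ge e^{-H}\operatorname{vol}X$.*

*Proof.* Let $x^*$ maximize $\varphi$ on $X$, and let $\theta:=\alpha\varepsilon/8$. For $y\in(1-\theta)x^*+\theta X_{1/2}$, Remark 2 gives

$$\frac1{\varphi(y)}\le\frac{1-\theta}{\varphi(x^*)}+2\theta\le\min\Big\{2,\ \frac1{\varphi(x^*)}+\theta\Big\}.$$

Hence $R(y)\le\min\{1/2,R^*+\theta\}\le\rho$. The set of these $y$ has volume at least $(\theta/\kappa)^n\operatorname{vol}X=e^{-H}\operatorname{vol}X$. □

**Lemma 5.3** (Loss of mass). *Suppose that (12) holds and that Step 4 is reached. Then $\int e^{-\ell}d\pi\le1-\eta^2$, and the updated density has covariance at least $\Sigma/64$.*

*Proof.* Let $Z:=\langle a(\zeta),x-c\rangle$, where $\zeta$ is fixed and $x$ has law $\pi$. By (5) and (12), $Z$ is log-concave with $|\mathbb EZ|\le\eta$ and variance in $[1/2,1]$. Its density is at most $\sqrt2$, so

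$$\mathbb E|Z|\ge\frac1{4\sqrt2}>\frac16,\qquad \mathbb E\ell=\eta\,\mathbb EZ+36\eta^2\,\mathbb E|Z|\ge5\eta^2.$$

Lemma 4.1 also gives $\mathbb P(|Z|>t)\le3e^{-t}$, and therefore $\mathbb E[|Z|^3e^{|Z|/2}]\le288$. As $\eta\le1/7200$,

$$\mathbb E\big[Z^2e^{2\eta|Z|}\big]\le\mathbb EZ^2+2\eta\cdot288\le2.$$

Since $|\ell|\le2\eta|Z|$, Taylor's formula yields

$$\mathbb E\big|e^{-\ell}-1+\ell\big|\le\tfrac12\,\mathbb E\big[\ell^2e^{|\ell|}\big]\le4\eta^2.$$

The first assertion follows.

The total variation distance between $\pi$ and the updated density $\pi'$ is at most $\mathbb E|e^{-\ell}-1|\le1/4$. Let a nonzero linear form have standard deviations $\sigma$ under $\pi$ and $\sigma'$ under $\pi'$. By Chebyshev's inequality, it lies in an interval of length $4\sigma'$ with $\pi'$-probability at least $3/4$, hence with $\pi$-probability at least $1/2$. Lemma 4.1 b) then gives $4\sigma'/\sigma\ge1/2$. □

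**Lemma 5.4** (Near misses). *Under Assumption 1, fix a bad center $c$ and a positive definite $S$. There is an event $\mathcal E$, determined by the samples of Step 2, such that:*

*a) $\mathbb P(\mathcal E)\ge1-1/(8T)$, and Step 4 is reached on $\mathcal E$;*

*b) $\mathbb E[\ell(y)\mathbf 1_{\mathcal E}]\le0$ for every $y\in A$.*

*Proof.* Since $c$ is bad, $R(c)-\rho\ge\varepsilon R(c)/3$. Define

$$u_1:=\varphi(c)+\frac{\varepsilon R(c)}{24},\qquad u_2:=\varphi(c)+\frac{\varepsilon R(c)}6,\qquad t_i:=\min\{t\ge0:F(t)\ge u_i\}.$$

Every $y\in A$ satisfies

$$\varphi(y)-u_2\ge\frac{\varepsilon R(c)}6.\tag{13}$$

Since $F(0)<u_1$ and $F(\|y-c\|_S)\ge\varphi(y)$, we have $0<t_1\le t_2<\infty$. Let $\mathcal E$ be the event that there are at least $M$ failures and that $D(\zeta)\in[t_1,t_2]$.

a) We use Chernoff's bounds. As $R(c)\ge\alpha$, there are fewer than $M$ failures with probability at most $e^{-M/4}$. Given that there are at least $M$, the first $M$ failures $\zeta_1,\dots,\zeta_M$ are independent with law $P(\,\cdot\mid D>0)$.

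The number of them with $D<t_1$ has mean at most $k/2$, so it reaches $k$ with probability at most $e^{-k/6}$. The number with $D\le t_2$ has mean at least $2k$, so it is below $k$ with probability at most $e^{-k/4}$. Thus $\mathcal E$ fails with probability at most $3e^{-k/6}\le1/(8T)$.

b) Condition again on there being at least $M$ failures. The index $I$ selected in Step 3 depends only on $D(\zeta_1),\dots,D(\zeta_M)$. Hence $\mathbb P(I=i\mid\zeta_i)=g_i(D(\zeta_i))$ for Borel functions $g_i$ with values in $[0,1]$. Since $\psi$ is increasing, $\ell(y)\le\eta\,\psi(W_y(\zeta))$. The conditional expectation of $\ell(y)\mathbf 1_{\mathcal E}$ is therefore at most

$$\eta\,\mathbb E\big[w(D)\psi(W_y)\big],\qquad\text{where}\quad w:=\frac{\mathbf 1_{[t_1,t_2]}}{R(c)}\sum_{i=1}^Mg_i.$$

For $t\in[t_1,t_2)$ we have $u_1\le F(t)<u_2$. By (13), both $F(t)$ and $\varphi(y)-F(t)$ are at least $\varepsilon\rho/24$. Their sum is at least $1/2$, so one of them is at least $1/4$. Consequently,

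$$(1-\gamma)F(t)\big(\varphi(y)-F(t)\big)\ge(1-\gamma)\frac{\varepsilon\rho}{96}\ge2\gamma\rho\ge2\gamma R(y).$$

The integrand in (11) is thus nonpositive for almost every $t$, which proves b). □

*Proof of Proposition 5.1.* Call a round *regular* if (12) holds, its center is bad, and the event $\mathcal E$ occurs. Let $\sigma\le T$ be the number of regular rounds before the first irregular one, with $\sigma=T$ if all are regular. For $\nu\le\sigma$, let $\bar\ell_\nu$ be the average over $A$ of the function $\ell_\nu$ added in round $\nu$. Set

$$Y_\nu:=H+\sum_{i\le\min\{\nu,\sigma\}}\bar\ell_i.$$

For $\nu\le\sigma$, Lemma 5.3, Lemma 5.2 and Jensen's inequality give

$$e^{-\eta^2\nu}\ge\frac1{\operatorname{vol}X}\int_Xe^{-\ell_1-\dots-\ell_\nu}\ge\frac{e^{-H}}{\operatorname{vol}A}\int_Ae^{-\ell_1-\dots-\ell_\nu}\ge e^{-Y_\nu}.$$

Thus $Y_\nu\ge\eta^2\min\{\nu,\sigma\}$ for all $\nu$.

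Condition on everything that precedes Step 2 of round $\nu$. This determines whether $Y_\nu-Y_{\nu-1}$ is zero or is $\bar\ell_\nu\mathbf 1_{\mathcal E}$ at a bad center. In the latter case its conditional mean is nonpositive, by Lemma 5.4 and Fubini's theorem. So $(Y_\nu)$ is a nonnegative supermartingale, and

$$\mathbb P(\sigma=T)\le\frac{\mathbb EY_T}{\eta^2T}\le\frac H{\eta^2T}\le\frac14.$$

If all centers are bad and $\sigma<T$, then in some round either (12) fails or $\mathcal E$ fails at a bad center. This has probability at most $T\cdot2/(8T)=1/4$. □

*Proof of Theorem 3.1.* We divide the proof into three claims.

*Claim 1: inequality (3) holds with probability at least $1-\beta$.* By Proposition 5.1, some center is good with probability at least $1-2^{-J}\ge1-\beta/2$. A good center has risk at most

$$(1+\varepsilon/2)(1+\varepsilon/8)\rho_0\le(1+3\varepsilon/4)\rho_0.$$

Compare the failure frequencies on the last $N_0$ samples with $(1+7\varepsilon/8)\rho_0$. By Chernoff's bounds, a given good center reaches this threshold with probability at most

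$$\exp(-N_0\varepsilon^2\rho_0/384)\le\frac{\beta}{2JT}.$$

The same bound applies to the event that a given center violating (3) does not exceed it. There are at most $JT$ centers, so the claim follows.

*Claim 2: the bound (4) holds.* The algorithm draws at most $JT\lceil2M/\alpha\rceil+N_0$ samples. Here $T=O(H/\varepsilon^2)$ and $M=O(\log(H/\varepsilon)/\varepsilon)$, which gives (4). Projections are needed only for the failures sorted in Step 3.

*Claim 3: Step 1 can be carried out in polynomial time.* As long as (12) has held in a run, Lemmas 4.1 c) and 5.3 show that

$$S\succeq64^{-T}\,\frac{r_0^2}{(n+1)^2}\,\mathrm{Id}.$$

We abandon a run as soon as this inequality fails. This does not affect Proposition 5.1, whose proof already counts every failure of (12). By (5), each vector $a(\zeta)$ used has Euclidean norm at most $8^T(n+1)/r_0$. Hence $L$ has a Lipschitz constant $\Lambda$ with

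$$\log(2+\Lambda d_0)=O\big(T+\log(nd_0/r_0)\big),$$

and Lemma 4.2 samples approximately from $\pi$ in polynomial time.

Take $N'$ independent points from $\pi$. Let $c$ be their mean, and let $S$ be $3/2$ times their empirical covariance. In coordinates where $\mu=0$ and $\Sigma=\mathrm{Id}$, Lemma 4.1 b) bounds the fourth moments. The mean squared errors of the empirical mean and covariance are therefore $O(n/N')$ and $O(n^2/N')$, the latter in Frobenius norm. By Markov's inequality, $N'=O(n^2T/\eta^2)$ exact samples give (12) with probability at least $1-1/(16T)$. Applying Lemma 4.2 with $\delta=1/(16TN')$ adds at most $1/(16T)$ to the failure probability.

The other steps clearly take polynomial time. Claims 2 and 3 did not use Assumption 1 ii) or the volume bound in iii), so they apply to every test made in Corollary 3.2. □

*Proof of Corollary 3.3.* We generate failures by the device of Karp, Luby and Madras [13]. At a center $c$, let $U:=\sum_j\mathbb P(G_j(c,\xi)>0)$. If $U=0$, return $c$. Otherwise choose $j$ with probability proportional to its term in $U$, and draw $\xi$ conditionally on $G_j(c,\xi)>0$. Accept the draw with probability equal to the reciprocal of the number of violated rows.

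An accepted draw has law $P(\,\cdot\mid D>0)$, and the acceptance probability is $R(c)/U\ge1/p$. So Lemma 5.4 remains true if Step 2 consists of $2Mp$ such trials.

For the final selection, $O(p\,\varepsilon^{-2}\log(2JT/\beta))$ trials per center estimate all the risks within relative error $\varepsilon/20$, with probability at least $1-\beta/2$. If some center is good, the one with the smallest estimate has risk at most

$$\frac{1+\varepsilon/20}{1-\varepsilon/20}\,(1+3\varepsilon/4)\rho_0\le(1+\varepsilon)\rho_0.$$

The parameter $\alpha$ now enters only through $H$. □

**Remark 3** (Lower reliability levels). The level $1/2$ in Assumption 1 iii) may be replaced by any known $p_0\in(0,1/2]$. Take

$$H=n\log\frac{8\kappa}{\alpha\varepsilon p_0},\qquad\gamma=\frac{\varepsilon p_0}{100},\qquad\rho=\min\{1-p_0,(1+\varepsilon/8)\rho_0\}.$$

Lemma 5.2 then holds with $\theta=\alpha\varepsilon p_0/8$. In Lemma 5.4, the product $F(t)(\varphi(y)-F(t))$ is at least $\varepsilon\rho p_0/48$, which suffices. The remaining arguments are unchanged, and the sample size grows by a factor $p_0^{-2}$, up to logarithms.

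## 6. Efficiency of the approach: a lower bound

We use Assouad's method [22, Chapter 2].

*Proof of Theorem 3.4.* Let $s:=4\alpha/n\le1/4$ and $\delta:=320\varepsilon\le1$. Consider the system

$$s\,x_i\le\xi_i\le1-s+s\,x_i,\qquad i=1,\dots,n.$$

The density

$$f(z):=\frac{1-\delta(1-z/s)_+}{1-\delta s/2},\qquad z\in[0,1],$$

is concave on its support, hence log-concave. For $\omega\in\{0,1\}^n$, let the $\xi_i$ be independent, with density $f(z)$ if $\omega_i=1$ and $f(1-z)$ if $\omega_i=0$.

The $i$-th pair of inequalities fails with probability

$$q_i=s\,\frac{1-\delta/2+\delta(x_i-\omega_i)^2/2}{1-\delta s/2}\in[s/2,\,2s].$$

Since $R(x)=1-\prod_i(1-q_i)$, we have

$$\alpha\le1-e^{-2\alpha}\le R(x)\le8\alpha\le\tfrac12\quad\text{on }X.$$

Thus Assumption 1 holds with $\kappa=1$. The minimizer is $x=\omega$.

Round $x$ to a nearest point of $\{0,1\}^n$, and let $E$ be the number of coordinates in which the result differs from $\omega$. In each such coordinate, $q_i$ exceeds its minimum by at least $\delta s/8$. All partial derivatives of $1-\prod_i(1-q_i)$ are at least $1/2$, so

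$$R(x)-R^*\ge\frac{E\,\delta s}{16}=\frac{80\,\varepsilon\alpha E}{n}.$$

On the other hand, (3) gives $R(\hat x)-R^*\le8\varepsilon\alpha$, and so forces $E\le n/10$. A procedure that succeeds with probability $3/4$ therefore has $\mathbb EE\le0.35\,n$ for every $\omega$.

The Kullback–Leibler divergence of $f$ from the uniform density is at most $\int_0^1(f-1)^2\le\delta^2s$. The same holds for its reflection. By Pinsker's inequality and the triangle inequality, changing one coordinate of $\omega$ changes the law of $N$ samples by at most $\sqrt{2N\delta^2s}$ in total variation. For uniformly random $\omega$, each coordinate is thus recovered incorrectly with probability at least $(1-\sqrt{2N\delta^2s})/2$. It follows that $2N\delta^2s\ge0.09$, which is the stated bound. □

The constants in Algorithm 1 have not been optimized, and we make no claim about its practical speed. We do not know whether the order $n/(\alpha\varepsilon^2)$ can be attained in polynomial time.

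## References

[1] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. In *Proc. COLT*, 2015.

[2] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 51:540–556, 2004.

[3] C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.*, 6:111–136, 1975.

[4] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 19:1211–1230, 2008. See also [9].

[5] M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.*, 148:257–280, 2011.

[6] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. In *Proc. NeurIPS*, 2020.

[7] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *Proc. NeurIPS*, 2019.

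[8] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 69:169–192, 2007.

[9] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 102:25–46, 2005.

[10] Ravi Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13:541–559, 1995.

[11] Rohit Kannan and J. R. Luedtke. A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. *Math. Program. Comput.*, 13:705–751, 2021.

[12] Ravi Kannan, J. Mount, and S. Tayur. A randomized algorithm to optimize over certain convex sets. *Math. Oper. Res.*, 20:529–549, 1995.

[13] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 10:429–448, 1989.

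[14] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proc. FOCS*, pages 57–68, 2006.

[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.

[16] J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.*, 19:674–699, 2008.

[17] J. Luedtke, S. Ahmed, and G. L. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. *Math. Program.*, 122:247–272, 2010.

[18] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 17:969–996, 2006.

[19] A. Peña-Ordieres, J. R. Luedtke, and A. Wächter. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM J. Optim.*, 30:2221–2250, 2020.

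[20] A. Prékopa. *Stochastic Programming*. Kluwer, Dordrecht, 1995.

[21] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *Proc. COLT*, 2013.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[23] W. van Ackooij, C. Chiu, W. de Oliveira, and P. Pérez-Aros. Lipschitz gradient guarantees for probability functions and a new algorithm for probability maximization. Preprint.
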